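# Nearly Tight Additive Communication Bounds for Weighted Completion Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Ren, Vardi and Wierman state that precedence-constrained tasks can be scheduled non-preemptively on $m$ related machines with total weighted completion time at most $O(\log m/\log\log m)$ times the communication-free optimum, plus the weighted communication time of one path per task. We show that no scheduler has this guarantee, whatever its running time, and we nearly determine the factor that can replace it. Charge each task for its heaviest incoming path over the slowest link, and let communication within a machine be free. Then the best factor is $m^{1/4}$ on related machines, up to logarithmic factors. On identical machines it is $\log\log m$, up to a factor of $\log\log\log m$. We also give the trade-offs that arise when the communication term may be multiplied by $1+\epsilon$.

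## 1 Introduction

This paper asks how much a scheduler must lose on computation if it is allowed to pay for communication only once. Tasks form a precedence graph, data must travel along its edges, and the goal is to minimize the total weighted completion time. We compare the result with the optimum when communication takes no time.

For the makespan, such comparisons are classical. Hwang et al. [3] extended Graham's analysis [2] to show that, on identical machines, Earliest Time First finishes within $2-1/m$ times the communication-free optimum, plus the communication time of one path. The coefficient on communication is exactly one, so the multiplicative loss does not touch it, however large it is.

Su et al. [1] generalized this algorithm to related machines under the name GETF. For total weighted completion time, their Theorem 4.3 states that its schedule $\mathcal S$ satisfies

$$\sum_j\omega_jC_j\le O(\log m/\log\log m)\,\mathrm{wOPT}^{(i)}+\sum_j\omega_jC(\mathcal S,j).\tag{1}$$

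Here $\mathrm{wOPT}^{(i)}$ is the communication-free optimum, and $C(\mathcal S,j)$ is the communication time of a particular path ending at task $j$. It is natural to ask how far the factor in (1) can be lowered.

**Contributions.** We show that on related machines the factor must instead be raised, for every scheduler, to a power of $m$. We replace $C(\mathcal S,j)$ by the time of the heaviest path into $j$ over the slowest link, which can only make (1) easier to satisfy. For non-preemptive schedules with free communication within a machine, the best possible factor is then as follows.

| Machines | Lower bound | Upper bound |
|---|---|---|
| Related | $\Omega(m^{1/4})$ | $O(m^{1/4}\log^{5/4}m)$ |
| Identical | $\Omega(\log\log m/\log\log\log m)$ | $O(\log\log m)$ |

The lower bounds are unconditional. The one for identical machines separates weighted completion time from makespan, where the factor is at most two. We also give nearly tight bounds when the coefficient on communication is $1+\epsilon$. If communication within a machine is not free, then on related machines no function of $m$ is a valid factor with coefficient one.

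The obstacle is that a long task, once started, blocks urgent tasks whose data arrive later. On related machines we control blocking with a maximal inequality. On identical machines we use random offsets and a stalling rule under which every update is a bijection. This lets us treat the offsets as nearly independent even after the tasks have interacted.

**Related literature.** Without communication, related machines admit approximation ratios $O(\log m)$ [4] and $O(\log m/\log\log m)$ [5]. On identical machines, Queyranne and Schulz [6] give a 4-approximation that also allows fixed precedence delays. For a uniform communication delay on related machines, polylogarithmic guarantees are known for makespan [7] and weighted completion time [8]. Non-uniform delays are hard to approximate [9]. These guarantees multiply the delays along with everything else. To our knowledge, none of the bounds in the table was known.

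We borrow several ideas. Long operations that block frequent short ones appear in lower bounds for flow time [10] and job shops [11], and nested time windows appear in machine minimization [12]. Our algorithms use speed groups [4], geometric classes [13], random offsets [14] and heavy paths [15]. The bijection argument is in the spirit of product-form stochastic networks [17].

## 2 Problem formulation

We use the model of [1]. A directed acyclic graph has $n$ tasks. Task $j$ has size $w_j>0$ and weight $\omega_j\ge0$, and edge $(j',j)$ carries $w_{j',j}\ge0$ units of data. There are $m\ge2$ machines with speeds $s_1\ge\dots\ge s_m>0$, each running one task at a time. Task $j$ runs once, without interruption, and takes time $w_j/s_i$ on machine $i$.

If $j'$ runs on $i'$ and $j$ runs on $i$, then $j$ must start at least $w_{j',j}/s_{i',i}$ after $j'$ completes, where $s_{i',i}\in(0,\infty]$. We say that *local communication is free* if $s_{i,i}=\infty$ for all $i$. The *cost* of a schedule is $\sum_j\omega_jC_j$, where $C_j$ is the completion time of $j$.

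Let $d_{j',j}=w_{j',j}/\min_{i',i}s_{i',i}$ be the *delay* of an edge. Let $c_j$ be the largest total delay of a path ending at $j$, and put

$$\Gamma=\sum_j\omega_jc_j .$$

Every edge satisfies $c_j\ge c_{j'}+d_{j',j}$, and every schedule satisfies $C(\mathcal S,j)\le c_j$.

For $0\le\epsilon\le1$, a factor $\alpha$ is *valid* for a family of instances if each of them has a schedule with

$$\sum_j\omega_jC_j\le\alpha\,\mathrm{wOPT}^{(i)}+(1+\epsilon)\Gamma .$$

We write $\alpha_Q(m,\epsilon)$ and $\alpha_P(m,\epsilon)$ for the infimum of the valid factors on $m$ related and $m$ identical machines, with free local communication. Both are at least one. We read $1/0$ as $\infty$. The graph need not be connected, since a common predecessor of negligible size, sending no data, can always be added.

## 3 Scheduling with Plans and Clocks

Our algorithms start from any communication-free *reference schedule*. Its completion times are denoted by $x_j$, and its cost by $X$.

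The basic subroutine is *greedy scheduling*. Each task is given a pool of machines, a duration $p_j$ and a release date $r_j$. It becomes ready once it is released and each predecessor $j'$ has been complete for $d_{j',j}$ time. No machine idles while a task of its pool is ready. A task holds its machine for its full duration, even if it needs less.

### 3.1 Classes

Fix parameters $\beta,R\ge1$ and put $B_q=4^q$ for $q\in\mathbb Z$. The *class* of task $j$ is the least $q$ such that

$$B_q\ge\max\{\beta x_j,\ c_j/(16R)\}.$$

Classes do not decrease along edges. Let $L\ge11$ be the least integer with $4^L>16R+4$.

A *plan* for class $q$ is a schedule of that class alone which respects the delays inside the class and runs each task $j$ within $[c_j,c_j+B_q]$. Each class follows its plan on its own *clock* $z_q$. The two rules below decide when the clocks stop.

### 3.2 A Rule for Related Machines

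Let $K=\lceil\log_2m\rceil+1$. For $1\le k\le K$, group $M_k$ consists of the $m_k$ machines with speed in $(s_1/2^k,s_1/2^{k-1}]$. Assign each task to the group of its reference machine, or to $M_1$ if that machine is in no group. A task assigned to $M_k$ gets duration $p_j=2^kw_j/s_1$.

Each duration is at most twice the reference duration, and the ungrouped machines have total speed at most $s_1/2$. Hence:

- **(A)** The durations on a path ending at $j$ sum to at most $2x_j$.
- **(B)** The tasks of $M_k$ with $x_j\le T$ have total duration at most $3m_kT$.

Take $R=m$, and call a group *large* if $m_k\ge3L$. The rule applies when a large group exists. Let $M_{k^*}$ be the fastest one, and put

$$\sigma=2^{k^*-1},\qquad\lambda=\lceil\sqrt\sigma\,\rceil,\qquad\beta=76L^2\lambda .$$

Each large group supplies $L$ disjoint pools of $\lfloor m_k/(3L)\rfloor$ machines, and $M_{k^*}$ also supplies $L$ *backup* machines. We choose all of these to be distinct from machine 1. Class $q$ uses the pools and the backup numbered $q\bmod L$.

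Tasks of groups that are not large are called *fast*. They are moved to machine 1 and get the new duration $p_j=2w_j/s_1$. On a backup, such a task takes at most $\sigma p_j$.

Each class is planned greedily, with release dates $c_j$, on its pools and a private copy of machine 1. Let $g_q(z,\ell)$ be the time within $[z,z+\ell]$ that the plan of class $q$ spends on fast tasks.

Clock $z_q$ starts at $-B_q$ and runs at unit rate unless it is stopped. A task that is not fast starts when the clock reaches its planned start. At the planned start of a fast task $j$, the clock stops until one of the following applies.

1. Machine 1 is free, and for all $q'$ with $q-L<q'<q$,
$$g_{q'}(z_{q'},p_j)\le4^{q'-q}p_j/\lambda.\tag{2}$$
Then $j$ starts on machine 1 and the clock restarts.
2. A higher class holds machine 1 and will do so for at least $p_j$ more time. Then $j$ runs on the backup, and the clock restarts when $j$ finishes.

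Simultaneous requests are handled one at a time.

### 3.3 A Rule for Identical Machines

Let all speeds be one. Put $h_0=\lceil36e(\log_2L+1)\rceil$ and $h_\tau=8$ for $1\le\tau\le\log_2(4L)$, and let

$$H=\sum_{\tau\ge0}(h_\tau+1)=O(\log L).$$

The rule applies when $m\ge2H$. Set $\beta=128H$ and $n_0=\lfloor m/(2H)\rfloor\ge m/(4H)$.

Cut the classes into blocks of $L$ consecutive classes. The blocks alternate between two disjoint sets of $n_0H$ machines. Fix a block and renumber its classes $1,\dots,L$. Choose the time unit so that $B_1$ is the least power of two that is at least $64(n+L^2)$, and put $Y=4^LB_L$.

**Plans.** Let $p_j=\lceil w_j\rceil$, and round the delays up to integers. Plan each class greedily on $n_0$ machines, with release dates $\lceil c_j\rceil$ and durations $4p_j$. For an integer $z$, let $u_q(z)\in[0,1]$ be the fraction of these machines that are busy during $[z-1,z)$. Section 5.4 shows that

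$$4p_j\le B_q/4,\qquad\sum_zu_q(z)\le B_q/4.\tag{3}$$

**Windows.** Cut $[0,Y)$ into *windows* of class $q$, each of length $B_q$. The *density* of the window $I=[t_0,t_0+B_q)$ is

$$v(I)=\max\Big\{16^{-L},\ \frac1{B_q}\sum_{z=t_0-3B_q}^{t_0+B_q-1}u_q(z)\Big\}.$$

A class has at most $16^L$ windows, and each $z$ occurs in at most four of the sums. So, for each class,

$$\sum_Iv(I)\le2.\tag{4}$$

A window has *type* $0$ if $v(I)\ge L^{-2}$. It has type $\tau\ge1$ if $L^{-2^{\tau+1}}\le v(I)<L^{-2^\tau}$. Since $v(I)\ge16^{-L}$, all types are at most $\log_2(4L)$.

**Pauses.** The *count* of a dyadic subinterval of $[0,Y)$ is the number of type-0 windows, of any class, that it contains. Its *heavy* half is the half with the larger count, with ties going left. The other half is *light*.

From each type-0 window $I$, descend through heavy halves until the length is the largest power of two not exceeding $v(I)|I|/4$. This interval is the *pause* of $I$. Its length is an integer because $B_1\ge64L^2$. By (4), the pauses of class $q$ have total length at most $B_q/2$.

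Outside its pauses, a class is *exposed*, and its type is that of its current window.

**Clocks.** Start with $z_q=-B_q-\xi_q$, where the $\xi_q$ are independent and uniform in $\{0,\dots,B_q-1\}$. In each step $[t,t+1)$ of $[0,Y)$, the classes take turns in order. A paused class does nothing. An exposed class $q$ of type $\tau$ *advances* its clock by one if

$$\sum_{q'\ne q\text{ exposed, of type }\tau}u_{q'}(z_{q'})<h_\tau,\tag{5}$$

and otherwise it *stalls*. The run *succeeds* if every class $q$ stalls at most $B_q/L$ times. We repeat until it does. Section 5.4 explains how to read off the starting times.

## 4 Results

### 4.1 Related Machines

**Theorem 1.** *For $m\ge2$ and $0\le\epsilon\le1$, let $\mu=\min\{m^{1/4},1/\epsilon\}$. Then*

$$\Omega(\mu)\le\alpha_Q(m,\epsilon)\le O(\mu\log^{5/4}m).$$

Since $C(\mathcal S,j)\le c_j$, the case $\epsilon=0$ shows that no algorithm satisfies (1). To keep the factor $O(\log m/\log\log m)$, the coefficient on communication must be at least $1+\Omega(\log\log m/\log m)$.

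The proof of (1) in the arXiv version of [1] assumes that every task scheduled before $j$ has a linear programming estimate of completion time no larger than that of $j$. GETF does not guarantee this. Our examples do not concern the makespan theorem of [1].

The model of [1] also allows local communication to take time. In that case the situation is worse.

**Proposition 2.** *Consider $m\ge2$ related machines on which local communication need not be free. No finite factor is valid for $\epsilon=0$. For $0<\epsilon\le1$, the best valid factor lies between $\Omega(1/\epsilon)$ and $O((\log m)/\epsilon)$.*

### 4.2 Identical Machines

**Theorem 3.** *Let $R=\min\{m,1/\epsilon\}$ be larger than a suitable absolute constant. Then*

$$\Omega\Big(\frac{\log\log R}{\log\log\log R}\Big)\le\alpha_P(m,\epsilon)\le O(\log\log R).$$

All our upper bounds hold with $X$ in place of $\mathrm{wOPT}^{(i)}$, and the schedules are computed from the reference schedule in expected polynomial time. Starting from the 4-approximation of [6], the upper bound of Theorem 3 is therefore attained in expected polynomial time. On related machines, starting from [5] costs a further factor $O(\log m/\log\log m)$.

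## 5 Proofs

We begin with three lemmas and then prove the results in order. In both theorems the lower bound comes first.

### 5.1 Three Basic Lemmas

The first lemma is a per-task form of the Separation Principle of [1].

**Lemma 4.** *In a greedy schedule, every task $j$ is the end of a path, starting at some task $j_1$, such that*

$$C_j\le r_{j_1}+(\text{delays on the path})+(\text{durations on the path})+\sum_kD_k.$$

*Here $D_k$ is the total duration of the tasks of pool $k$ that start before $C_j$, divided by the size of the pool.*

*Proof.* Starting from $j$, repeatedly move to the predecessor whose data arrive last. Stop at a task that became ready at its release date. The interval $[r_{j_1},C_j]$ then splits into delays, executions of path tasks, and periods in which a path task is ready but waits. During such a wait its whole pool is busy. Pool $k$ is fully busy for at most $D_k$ time before $C_j$. ∎

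**Lemma 5.** *Suppose that each task $j$ of class $q$ runs within $[c_j+B_q,c_j+4B_q]$, and that the delays inside each class are respected. Then all delays are respected, and*

$$C_j\le16\beta x_j+(1+1/R)c_j.$$

*Moreover, classes whose indices differ by at least $L$ never run at the same time.*

*Proof.* For an edge $(j',j)$ from class $q'$ to class $q>q'$, we have

$$C_{j'}+d_{j',j}\le c_j+4B_{q'}\le c_j+B_q.$$

The minimality of $q$ gives $4B_q\le16\beta x_j+c_j/R$. Finally, class $q$ runs within $[B_q,(16R+4)B_q]$, which ends before $B_{q+L}$. ∎

**Lemma 6.** *Suppose that local communication is free, and let $\rho=\sum_is_i/s_1$. There is a schedule of cost at most $\rho X$. If another schedule has cost at most $\alpha X+(1+\delta)\Gamma$, the better of the two has cost at most $(\alpha+\delta\rho)X+\Gamma$.*

*Proof.* Run all tasks on machine 1 in order of $x_j$. This gives $C_j\le\rho x_j$. If $\Gamma\ge\rho X$, this schedule costs at most $\Gamma$. Otherwise $\delta\Gamma\le\delta\rho X$. ∎

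### 5.2 Proof of Theorem 1

**The lower bound.** Let $N=\lfloor\min\{(m-1)^{1/4},1/(2\epsilon)\}\rfloor$. We may assume that $N\ge2$. Machine 1 has speed $N^2$. All other machines, and all links between distinct machines, have speed one. The tasks are:

- an isolated task $a$ of size $2N^2$ and weight $1$;
- layers $W_1,\dots,W_N$, each with $N^4$ tasks of size $1/N^2$;
- tasks $u_1,\dots,u_N$ of size $1$.

Each task of $W_r$ sends one unit of data to $u_r$. Task $u_r$ precedes all of $W_{r+1}$ and sends no data. Task $u_N$ has weight $N$, and the remaining weights are zero. Thus $\Gamma=N^2$.

Without communication, run the layers on the slow machines and the tasks $u_r$ on machine 1, followed by $a$. Then $u_N$ ends at time $2/N$ and $a$ ends by time 3. Hence $\mathrm{wOPT}^{(i)}\le5$.

Now take any schedule with communication, and put $t_0=0$ and $t_r=C_{u_r}$. Task $u_r$ starts no earlier than $t_{r-1}+1$. Indeed, either it receives data from another machine, or its own machine runs all of $W_r$, which has total size $N^2$. So $t_N\ge N$. There are three cases.

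- Task $a$ runs on a slow machine, or starts at or after $t_N$. Then $C_a\ge N$.
- Some $u_r$ runs on a slow machine. Then $t_r\ge t_{r-1}+2$, so $t_N\ge N+1$.
- Otherwise $a$ occupies machine 1 for two time units between $t_{r-1}$ and the start of $u_r$, for some $r$. Again $t_N\ge N+1$.

In every case the cost is at least $N^2+N\ge(1+\epsilon)\Gamma+N/2$. Therefore $\alpha_Q(m,\epsilon)\ge N/10$.

**The upper bound.** We use two schedules. Neither requires free local communication.

**Lemma 7.** *For $0<\delta\le1$, there is a schedule with $C_j\le O(K/\delta)x_j+(1+\delta)c_j$ for all $j$.*

*Proof.* Schedule greedily with the groups as pools, using the durations in (A) and (B). Use release dates $\Lambda x_j$, where $\Lambda=6K/\delta$. Every task that starts before $C_j$ has reference completion time at most $C_j/\Lambda$. By Lemma 4, (A) and (B),

$$C_j\le\Lambda x_j+c_j+2x_j+3KC_j/\Lambda .$$

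The last term equals $\delta C_j/2$, and $1/(1-\delta/2)\le1+\delta$. ∎

**Lemma 8.** *If a large group exists, the rule of Section 3.2 gives $C_j\le O(\sqrt\sigma\log^2m)x_j+(1+1/m)c_j$ for all $j$.*

*Proof.* The proof has four steps.

*(i) Check the plans.* Put $T=B_q/\beta$. By (B), the fast tasks of class $q$ have total duration at most

$$\sum_k9LT\cdot2^{1-k}\le18LT=:F_q .$$

A pool in $M_k$ has at least $m_k/(6L)$ machines, so its load per machine is also at most $18LT$. By Lemma 4 and $K\le2L$, the plan completes $j$ by time

$$c_j+(2+18L+18KL)T\le c_j+76L^2T\le c_j+B_q.$$

*(ii) Reduce to a bound on stopped time.* A task starts no earlier than the moment its clock reaches its planned start. It finishes by the time the clock reaches its planned end. So the delays and the machine assignment inside a class are respected.

We show that clock $q$ is stopped for less than $2B_q$ time in total. Lemma 5 then gives the claimed bound, and shows that classes sharing a pool or a backup never meet.

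Suppose otherwise, and consider the process up to the first moment at which some class $q$ has been stopped for $2B_q$ time. Until then, class $q$ is stopped only at times before $B_{q+L}$. So any higher class that blocks it has index less than $q+L$.

*(iii) Bound the stops caused by higher classes.* Suppose that a task of class $q^+>q$, with duration $p$, starts on machine 1 when $z_q=z$. Let $j$ be a fast task of class $q$ that finds the machine held by this task for $\ell$ more time. Its planned start $a_j$ satisfies $z\le a_j\le z+p-\ell$.

If $p_j\le\ell$, the planned interval of $j$ lies in $[z,z+p]$, and the backup stops the clock for at most $\sigma p_j$. If $p_j>\ell$, then $j$ waits $\ell$ time for this task, and the first $\ell$ units of its planned interval lie in $[z,z+p]$.

The planned intervals of fast tasks are disjoint. By (2), the stopped time caused by this one task is at most

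$$\sigma g_q(z,p)\le\lambda4^{q-q^+}p.$$

Summing over the tasks of class $q^+$ gives at most $\lambda4^{q-q^+}F_{q^+}=\lambda F_q$. All higher classes together cause at most $L\lambda F_q$.

*(iv) Bound the remaining stops.* Lower classes hold machine 1 for at most $\sum_{q'<q}F_{q'}=F_q/3$ time.

If class $q$ waits while machine 1 is free, then (2) fails for some $q'$. With $\theta=4^{q'-q}/\lambda$, the clock $z_{q'}$ then lies in the set

$$E_{q'}=\{z:\ g_{q'}(z,\ell)>\theta\ell\text{ for some }\ell>0\}.$$

The one-sided maximal inequality [16] says that, for integrable $f\ge0$, the set of $z$ with $\sup_{\ell>0}\ell^{-1}\int_z^{z+\ell}f>\theta$ has measure at most $\theta^{-1}\int f$. Hence $|E_{q'}|\le F_{q'}/\theta=\lambda F_q$.

Clock $q'$ has been stopped for at most $2B_{q'}$, so it spends at most $\lambda F_q+2B_{q'}$ time in $E_{q'}$. Summing over $q'$ gives at most $L\lambda F_q+2B_q/3$.

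In total, class $q$ has been stopped for at most $3L\lambda F_q+2B_q/3\le5B_q/3$, a contradiction. ∎

The tests (2) are piecewise linear in the clocks, with polynomially many pieces. So the rule can be simulated in polynomial time.

We now combine the lemmas. Lemma 6, together with Lemma 7 for $\delta=\min\{1,\sqrt{K/\rho}\}$, gives the factor $O(K+\sqrt{K\rho})$ for $\epsilon=0$.

The groups that are not large contribute at most $6L$ to $\rho$. If no group is large, then $\rho\le6L+1$, and the factor is $O(\log m)$. Otherwise $\rho\le6L+m/\sigma$, and the factor is

$$O\big(\log m+\sqrt{m\log m/\sigma}\big).$$

In this case Lemmas 6 and 8 also give the factor $O(\sqrt\sigma\log^2m)$, because $\rho\le m$. The smaller of $\sqrt{m\log m/\sigma}$ and $\sqrt\sigma\log^2m$ is at most their geometric mean, which is $m^{1/4}\log^{5/4}m$.

This bound holds for every $\epsilon\ge0$. For $\epsilon>0$, Lemma 7 also gives $O((\log m)/\epsilon)$. ∎

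### 5.3 Proof of Proposition 2

The upper bound is Lemma 7. For the lower bound, take any $N\ge2$ and modify the instance of Section 5.2. Give the local links speed one as well, and let each layer be a single task of size one.

Running everything on machine 1 shows that $\mathrm{wOPT}^{(i)}\le5$. Every delay must now be paid, so $u_r$ still starts no earlier than $t_{r-1}+1$. The same three cases give cost at least $N^2+N$. Hence every valid factor is at least $N/10$ whenever $\epsilon\le1/(2N)$, with no condition on $m$. ∎

### 5.4 Proof of Theorem 3

**The lower bound.** Let $b\ge5$ be the largest integer with $b^{b^{2b}}\le R$. Then $b=\Omega(\log\log R/\log\log\log R)$.

Take a complete $b$-ary tree with $2b$ levels. Number its nodes $1,2,\dots$ so that children come before their parents, and put

$$p_v=b^{v-1},\qquad\pi_v=b^{-\mathrm{depth}(v)}.$$

With the root at depth zero, $\sum_v\pi_v=2b$.

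Each node has an interval $I_v=[r_v,r_v+bp_v/2]$, cut into $b$ *cells* of length $p_v/2$. The root has $r_v=0$, and the interval of the $i$th child of $v$ starts at the left end of the $i$th cell. It fits inside that cell, because a child $v'$ has $p_{v'}\le p_v/b$. In particular, $r_v\le R$ for all $v$.

The instance has $m$ *gate* tasks of size one and weight zero. For each node $v$ it has $m$ tasks of size $p_v$ and weight $\pi_v/(mp_v)$. Each of these receives $r_v$ units of data from every gate task. Machines, and links between distinct machines, have speed one. Thus

$$\Gamma=\sum_v\pi_vr_v/p_v\le2bR,\qquad\text{so}\qquad\epsilon\Gamma\le2b.$$

Without communication, run the gate and then the nodes in order. The tasks of $v$ finish by time $3p_v$, so $\mathrm{wOPT}^{(i)}\le6b$.

With communication, no task of $v$ starts before $r_v$. Either it receives data from another machine, or its own machine runs the whole gate, which takes time $m\ge r_v$. Call the task *prompt* if it finishes within $I_v$, and let $y_v$ be the number of prompt tasks of $v$. A prompt task has the length of two cells, so it covers a whole cell.

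Descend from the root, choosing a uniformly random cell at each node. Let $t$ be the midpoint of the cell chosen at the leaf. It lies in the interior of every chosen cell. Each prompt task of $v$ is therefore running at time $t$ with probability at least $\pi_v/b$.

At most $m$ tasks run at once, so $\sum_v\pi_vy_v\le bm$. Hence $\sum_v\pi_v(m-y_v)\ge bm$. A task that is not prompt finishes more than $bp_v/2$ after $r_v$. The cost is thus at least

$$\Gamma+\sum_v\frac{\pi_v(m-y_v)}{mp_v}\cdot\frac{bp_v}2\ \ge\ \Gamma+\frac{b^2}2\ \ge\ (1+\epsilon)\Gamma+\frac{b^2}2-2b .$$

It follows that $\alpha_P(m,\epsilon)\ge(b-4)/12$.

**The upper bound.** If $m<2H$, Lemma 6 gives a factor below $2H=O(\log\log R)$. Otherwise we use the rule of Section 3.3. The proof has five steps.

*(i) Check the plans.* Recall that $n\le B_q/64$. In class $q$, the durations on a path sum to at most

$$4B_q/\beta+4n\le B_q/4.$$

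The load per machine is at most

$$(4mB_q/\beta+4n)/n_0\le B_q/8+4n\le B_q/4.$$

This proves (3). Rounding the release dates and delays adds at most $n$ to a path. By Lemma 4, task $j$ is planned within $[c_j,c_j+B_q]$.

*(ii) Bound the exposed density.* We claim that, in any step $t$, the densities of the current windows of the exposed type-0 classes sum to at most $18(\log_2L+1)$.

Call a dyadic interval a *fork* if step $t$ lies in its light half. The forks are nested, and the count at least halves from each fork to the next. By (4), there are at most $2L^3$ windows of type 0. So at most $\log_2(2L^3)+1$ forks have positive count.

Let $I$ be the current window of an exposed type-0 class, and charge it to the largest fork $J\subseteq I$. Step $t$ is outside the pause of $I$, so $J$ exists and is at least twice as long as the pause. This gives $v(I)<4|J|/|I|$. Window lengths grow by factors of four, so each fork is charged a total density less than $16/3<6$.

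Every fork larger than $J$ contains $I$, and so has positive count. Hence at most one charged fork has count zero. At most $3(\log_2L+1)$ forks are charged, and the claim follows.

*(iii) Show that the run succeeds with probability at least $1/2$.* Condition (5) does not involve $z_q$. The types and pauses are fixed before the run. Therefore every turn is a bijection of the set $\mathbb Z^L$ of clock vectors.

Fix a turn, and call the run *good* there if no class $q$ has yet stalled more than $B_q/L$ times. In a good run,

$$z_q=-B_q-\xi_q+(\text{number of its earlier unpaused turns})-(\text{number of its stalls}).$$

So $z_q$ lies in a fixed set $Z_q$ of $B_q+\lfloor B_q/L\rfloor$ consecutive integers. The pauses total at most $B_q/2$, so $Z_q$ lies within the range of summation that defines the density of the current window $I_q$. The average of $u_q$ over $Z_q$ is therefore at most $v(I_q)$.

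Distinct initial vectors give distinct current vectors. Thus, for any set $A$ of clock vectors,

$$\Pr[\text{the run is good and }z\in A]\le\frac{|A\cap\prod_qZ_q|}{\prod_qB_q}\le e\cdot\Pr_{\mathrm{box}}[A],\tag{6}$$

where $\Pr_{\mathrm{box}}$ is the uniform distribution on $\prod_qZ_q$. We used $(1+1/L)^L\le e$.

Under $\Pr_{\mathrm{box}}$, the terms in (5) are independent and lie in $[0,1]$. By the Chernoff bound, such a sum with mean at most $\eta$ reaches $h\ge\eta$ with probability at most $(e\eta/h)^h$. Let $A$ be the event that class $q$, whose turn it is, stalls.

- If its type is 0, step (ii) gives $\eta=18(\log_2L+1)$. Then $\Pr_{\mathrm{box}}[A]\le2^{-h_0}\le L^{-5}\le v(I_q)/L^3$.
- If its type is $\tau\ge1$, we can take $\eta=L^{1-2^\tau}\le L^{-2^{\tau-1}}$. Then $\Pr_{\mathrm{box}}[A]\le\eta^8\le L^{-2^{\tau+2}}\le v(I_q)/L^3$.

By (4) and (6), the expected number of stalls of class $q$ at good turns is at most $2eB_q/L^3$. By Markov's inequality, class $q$ is the first to exceed its limit with probability at most $2e/L^2$. The run therefore fails with probability at most $2e/L<1/2$.

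*(iv) Choose the starting times.* Fix a successful run. After step $t$,

$$t+1-3B_q\le z_q\le t+1-B_q.\tag{7}$$

Since $Y>(16R+4)B_q$, every clock passes the end of its plan.

Suppose that $j$ is planned in $[a_j,a_j+4p_j)$. Its *span* is the interval of steps after which $a_j<z_q\le a_j+4p_j$. By (7), the span lies in $[c_j+B_q,c_j+4B_q]$. A clock advances at most once per step, so the spans respect all delays inside the class.

The span contains $4p_j$ advances. By (3), its length is at most $B_q/4+B_q/2+B_q/L\le B_q$, so it meets at most two windows.

A *stretch* is a maximal interval of unpaused steps within one window. The span meets at most four stretches, and one of them contains at least $p_j$ of its advances. Start $j$ at the first advance of the span in that stretch. It then finishes inside both the stretch and the span.

*(v) Check the capacity.* Fix a step and a type $\tau$. Let $Q$ be the set of type-$\tau$ classes that have a task running in this step. Each of them has advanced during its current stretch, namely when that task started.

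Let $q\in Q$ be the class whose most recent advance came last. At that turn, every other class in $Q$ was already in its current stretch and had its present clock value. So all of them were counted in (5), and

$$\sum_{q'\in Q}u_{q'}(z_{q'})<h_\tau+1.$$

Tasks run inside their spans, so class $q'$ has at most $n_0u_{q'}(z_{q'})$ running tasks. Summing over the types, at most $n_0H$ tasks of the block run at any time. They can therefore be assigned to $n_0H$ machines in order of starting time. Any assignment is feasible, because the delays were computed from the slowest link.

By Lemma 5, blocks that share machines never overlap in time, and

$$C_j\le O(\log\log R)\,x_j+(1+1/R)c_j .$$

If $R=1/\epsilon$, this is the required bound. If $R=m$, apply Lemma 6 with $\rho=m$ and $\delta=1/m$.

Finally, there are at most $n$ nonempty blocks, and a run has $Y=O(R^2(n+L^2))$ steps. The expected running time is therefore polynomial. ∎

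## 6 Concluding Remarks

For non-preemptive weighted completion time, charging communication exactly once has a cost that depends sharply on the machines. With free local communication, the best factor is about $m^{1/4}$ on related machines and about $\log\log m$ on identical ones.

The bounds do not match exactly. A factor $\log^{5/4}m$ remains open in Theorem 1, and a factor $\log\log\log R$ in Theorem 3. Our upper bounds also charge every edge at the slowest link. It would be interesting to know whether they survive when a task is charged only for the links that its paths actually use.
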